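# Equilibria Interchangeability in Zero-Sum Cellular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash observed that the mixed equilibria of a two-player zero-sum game are interchangeable. We ask what remains of this theorem in cellular games, where identical players are arranged along an infinite line. For zero-sum cellular games with finitely many strategies, we give a sound and complete logical system for the interchangeability of mixed equilibria. It extends the system of Naumov and Protzman by two axioms. Interchangeability at one odd distance implies it at all odd distances, and interchangeability at distance two implies it at all positive distances. When adjacent players are not interchangeable, any finite pattern can occur at the even distances from four on. Both new axioms disappear if either mixed strategies or the zero-sum condition is given up.

## 1 Introduction

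**Zero-Sum Cellular Games.** A cellular game, as defined by Harjes and Naumov [3], has one player for each integer. All players have the same strategy set. A player who chooses $y$ between a left neighbor choosing $x$ and a right neighbor choosing $z$ receives $u(x,y,z)$. We call the game *zero-sum* if the pay-offs over one period of any periodic profile add up to zero. Equivalently,
$$u(x,y,z)=A(y,z)-A(x,y),$$
where $A(y,z)$ is the amount that a player collects from her right neighbor. All games in this paper have finitely many strategies.

For example, take strategies $\pm1$ and $A(y,z)=yz$. Every two adjacent players are then playing matching pennies. A player whose neighbors act alike is indifferent. Hence we get an equilibrium by giving any one mixed strategy to all even players and any other to all odd players.

**Interchangeability.** Players $a$ and $b$ are *interchangeable*, written $a\parallel b$, if each equilibrium strategy of $a$ occurs together with each equilibrium strategy of $b$ in some equilibrium. Naumov and Protzman [6] studied this relation for pure equilibria of arbitrary cellular games. For every $n$ they built a game in which distinct players are interchangeable unless they are exactly $n$ apart. This refutes the plausible principle
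$$0\parallel1\ \wedge\ 0\parallel2\ \wedge\dots\wedge\ 0\parallel 999\ \to\ 0\parallel1000. \tag{1}$$
They also proved that all universal properties of the relation follow from three axioms: Reflexivity, Homogeneity, and Symmetry.

The notion comes from Nash [5], whose basic example was mixed equilibria of two-player zero-sum games. We ask which properties hold when cellular games are placed in that setting.

On a finite line, the even players and the odd players would form two sides of one zero-sum game. Nash's theorem would then make any two players at odd distance interchangeable. On the infinite line the total pay-off of a side is undefined, and we will see that this conclusion can fail. Two weaker laws survive:

- Contraction: $a\parallel(a+n)\to a\parallel(a+1)$, where $n>0$ is odd or $n=2$.
- Propagation: $a\parallel(a+1)\to\big(a\parallel(a+n)\to a\parallel(a+n+2)\big)$, where $n\ge0$.

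Our main result is that these two axioms, together with the three of [6], are sound and complete for mixed equilibria of zero-sum cellular games. In particular, principle (1) is *true* in this setting, and its single premise $0\parallel2$ already suffices. Remote failures are nevertheless possible. Some games have interchangeability at distances $4,6,\dots,998$ but not at $1000$, and every such game also fails at distance two and at all odd distances.

We also show that the new axioms need both assumptions. The complete systems are as follows.

| | arbitrary pay-offs | zero-sum pay-offs |
|---|---|---|
| pure equilibria | three axioms [6] | three axioms (Theorem 6) |
| mixed equilibria | three axioms (Theorem 6) | five axioms (Theorems 1 and 5) |

**Zero-Sum Games with Many Players.** Naumov and Simonelli [7] described interchangeability between sets of players for strict equilibria of multi-player zero-sum games. Cai and Daskalakis [2] proved a minimax theorem for zero-sum polymatrix games. Cai, Candogan, Daskalakis, and Papadimitriou [1] showed that equilibria of such games need not be exchangeable. These works concern finitely many players. We know of no earlier treatment of interchangeability in zero-sum games on the infinite line.

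We borrow several ideas. The monotone quantity in Lemma 2 is a discrete counterpart of the one used for convex Hamiltonian systems by Rockafellar [8], and Lemma 6 is a turnpike argument of the kind familiar in that theory. The extra strategy in Section 5.2 was suggested by the injective hull of a metric space [4]. The product construction and the outline of the final step of the completeness proof are adapted from [6].

Section 2 contains the definitions and Section 3 the axioms. Soundness is proved in Section 4 and completeness in Section 5. Section 6 treats the two remaining entries of the table, and Section 7 lists open questions.

## 2 Syntax and Semantics

**Definition 1.** Formulas are built from $\bot$ and the atoms $a\parallel b$, where $a,b\in\mathbb Z$, by means of implication.

It is convenient to let the rules of a game vary periodically along the line. Section 5.3 converts such objects into cellular games.

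**Definition 2.** A *chain* of period $m$ consists of finite nonempty sets $S_i$ and functions $u_i:S_{i-1}\times S_i\times S_{i+1}\to\mathbb R$, for $i\in\mathbb Z$, that depend only on $i$ modulo $m$. It is *zero-sum* if
$$u_i(x,y,z)=A_i(y,z)-A_{i-1}(x,y)$$
for some functions $A_i$ that depend only on $i$ modulo $m$. A *cellular game* is a chain of period one, and its subscripts are omitted.

For cellular games this agrees with the description by periodic profiles. Indeed, regard $(x,y,z)$ as an edge of weight $u(x,y,z)$ from $(x,y)$ to $(y,z)$. The resulting graph is strongly connected, and its closed walks are the periodic profiles. All closed walks have weight zero exactly when the weights are differences of a function $A$ on the vertices.

A *mixed strategy* of player $i$ is a probability vector on $S_i$. We extend $u_i$ and $A_i$ multilinearly. By $B_i(p,r)$ we denote the set of mixed strategies $q$ that maximize $u_i(p,q,r)$. A mixed strategy belongs to this set if and only if every pure strategy in its support does.

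**Definition 3.** A *profile* $e$ assigns a mixed strategy $e_i$ to each player $i$. It is an *equilibrium* if $e_i\in B_i(e_{i-1},e_{i+1})$ for all $i$. It is *pure* if each $e_i$ is a pure strategy.

**Definition 4.** Players $a$ and $b$ of a chain $C$ are *interchangeable* if for all equilibria $e'$ and $e''$ there is an equilibrium $e$ with $e_a=e'_a$ and $e_b=e''_b$. The *spectrum* $D(C)$ is the set of all $n\ge0$ such that some two players at distance $n$ are not interchangeable.

For a cellular game $G$, we write $G\vDash a\parallel b$ if $a$ and $b$ are interchangeable, and we interpret the connectives classically. Thus $G\vDash a\parallel b$ if and only if $|a-b|\notin D(G)$. The *pure* versions of these notions use pure equilibria only.

## 3 Axioms

The system consists of the propositional tautologies, Modus Ponens, and the following axioms.

1. Reflexivity: $a\parallel a\to a\parallel b$.
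2. Homogeneity: $a\parallel b\to(a+c)\parallel(b+c)$.
3. Symmetry: $a\parallel b\to b\parallel a$.
4. Contraction: $a\parallel(a+n)\to a\parallel(a+1)$, where $n>0$ is odd or $n=2$.
5. Propagation: $a\parallel(a+1)\to\big(a\parallel(a+n)\to a\parallel(a+n+2)\big)$, where $n\ge0$.

Provability is denoted by $\vdash$. Axioms 2 and 3 make $a\parallel b$ provably equivalent to $0\parallel|a-b|$; see [6, Lemma 2]. As an example of a derivation, we prove a strong form of principle (1).

**Lemma 1.** $\vdash 0\parallel2\to0\parallel n$ for each $n\ge1$.

*Proof.* Contraction gives $0\parallel1$. Propagation then reaches every odd distance from distance one, and every positive even distance from distance two. ∎

## 4 Soundness

Axioms 1–3 hold for pure equilibria of cellular games with arbitrary strategy sets [6, Lemmas 3–5]. Taking the simplex of mixed strategies as the strategy set shows that they hold for mixed equilibria too. It remains to consider Contraction and Propagation.

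### 4.1 Comparing two equilibria

In this subsection $e$ and $f$ are equilibria of a zero-sum chain. The loss of player $i$ from switching to $q$ in $e$ is
$$\rho_i(e,q)=u_i(e_{i-1},e_i,e_{i+1})-u_i(e_{i-1},q,e_{i+1})\ge0.$$
It vanishes exactly when $q\in B_i(e_{i-1},e_{i+1})$. Put
$$W_i(e,f)=A_i(e_i-f_i,\ e_{i+1}-f_{i+1}).$$

**Lemma 2.** $W_i(e,f)-W_{i-1}(e,f)=\rho_i(e,f_i)+\rho_i(f,e_i)$.

*Proof.* With $d=e_i-f_i$, we have
$$\rho_i(e,f_i)=A_i(d,e_{i+1})-A_{i-1}(e_{i-1},d),$$
$$\rho_i(f,e_i)=-A_i(d,f_{i+1})+A_{i-1}(f_{i-1},d).$$
Add the two equalities. ∎

**Definition 5.** Equilibria $e$ and $f$ are *compatible at* $i$ if $f_i\in B_i(e_{i-1},e_{i+1})$ and $e_i\in B_i(f_{i-1},f_{i+1})$.

**Lemma 3.** If $e_a=f_a$ and $e_b=f_b$, then $e$ and $f$ are compatible at every $i$ with $a<i<b$.

*Proof.* We have $W_a(e,f)=W_b(e,f)=0$. So all the nonnegative increments between $a$ and $b$ in Lemma 2 vanish. ∎

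### 4.2 Neutral profiles

For the rest of Section 4, fix a zero-sum cellular game $G$. Profiles carry the compact topology of coordinatewise convergence, in which the equilibria form a closed set.

**Lemma 4.** There is a mixed strategy $\mu$ such that $\mu\in B(\mu,\mu)$, and $B(\mu,\mu)\subseteq B(p,r)$ whenever $\mu\in B(p,r)$.

*Proof.* Tucker's theorem [10] states that for every real skew-symmetric matrix $K$ there is a vector $w\ge0$ such that $Kw\ge0$ and all coordinates of $w+Kw$ are positive. Apply it to $K=A^{T}-A$. The vector $w$ is nonzero, so we can scale it to a probability vector $\mu$.

For a pure strategy $y$ we have $u(\mu,y,\mu)=-(K\mu)_y$. This number is negative outside the support of $\mu$. It is zero on the support, because $\mu^TK\mu=0$. Hence $B(\mu,\mu)$ consists exactly of the strategies whose support is contained in that of $\mu$. Both claims follow. ∎

Fix such a $\mu$. The constant profile $\bar\mu$ with value $\mu$ is an equilibrium.

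**Definition 6.** A profile $f$ is *neutral* if $f_i\in B(\mu,\mu)$ and $\mu\in B(f_{i-1},f_{i+1})$ for all $i$. Let $N$ be the set of mixed strategies that occur in neutral profiles, and let $L$ be the set of those that occur in equilibria.

**Lemma 5.**

1. If $f$ is neutral, then $N\subseteq B(f_{i-1},f_{i+1})$ for all $i$. In particular, $f$ is an equilibrium, and $N\subseteq L$.
2. The neutral profiles form a compact, convex, shift-invariant set containing $\bar\mu$. Hence $N$ is compact and convex, and $\mu\in N$.
3. Let $f$ be neutral, $v\in N$, and $b\in\mathbb Z$. Then some neutral profile has value $v$ at $b$ and agrees with $f$ at all players whose parity differs from that of $b$.

*Proof.* The first item follows from Lemma 4, since $N\subseteq B(\mu,\mu)$.

For the second, note that $u(p,q,r)=A(q,r)-A(p,q)$ is linear in the pair $(p,r)$. So the conditions of Definition 6 are non-strict linear inequalities.

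For the third, note that each of these conditions involves players of one parity only. Thus we may combine $f$ on one parity class with a suitably shifted neutral profile containing $v$ on the other. ∎

**Lemma 6.** For every equilibrium $e$, the distance from $e_i$ to $N$ tends to zero as $|i|\to\infty$.

*Proof.* The sequence $W_i(e,\bar\mu)$ is bounded, and it is nondecreasing by Lemma 2. So its increments tend to zero in both directions. Hence $\rho_i(e,\mu)\to0$ and $\rho_i(\bar\mu,e_i)\to0$ as $|i|\to\infty$.

Let $f$ be any limit of shifts of $e$ by amounts tending to $+\infty$ or to $-\infty$. Then $f$ is an equilibrium with $\rho_i(f,\mu)=\rho_i(\bar\mu,f_i)=0$ for all $i$. That is, $f$ is neutral. The claim follows by compactness. ∎

The next lemma is a version of Lemma 3 in which one of the two points of agreement is at infinity.

**Lemma 7.** Let $e$ be an equilibrium and $g$ a neutral profile with $e_a=g_a$. There is a neutral profile $f$ that agrees with $g$ at all players of the parity of $a$ and is compatible with $e$ at every $i>a$. The same holds, with a possibly different $f$, for $i<a$.

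*Proof.* Let $b>a$ with $b-a$ odd. By Lemma 5, there is a neutral profile $f^b$ that agrees with $g$ on the parity class of $a$ and whose value at $b$ is a point of $N$ nearest to $e_b$. Then $W_a(e,f^b)=0$. By Lemma 6, $W_b(e,f^b)\to0$ as $b\to\infty$. Lemma 2 gives
$$\sum_{a<i\le b}\big(\rho_i(e,f^b_i)+\rho_i(f^b,e_i)\big)\to0.$$
All terms are nonnegative, so any limit point $f$ of the profiles $f^b$ has the required properties.

For $i<a$, let $b\to-\infty$ and use $W_{a-1}(e,f^b)=0$. ∎

### 4.3 Odd distances and distance two

**Lemma 8.** If $G\vDash0\parallel n$ for some odd $n$, then $L=N$.

*Proof.* Let $s\in L$. There is an equilibrium $e$ with $e_0=s$ and $e_n=\mu$. Apply both parts of Lemma 7 with $a=n$ and $g=\bar\mu$. The resulting neutral profiles equal $\mu$ at all odd players. Compatibility therefore gives
$$e_i\in B(\mu,\mu)\ \text{ for even } i,\qquad \mu\in B(e_{i-1},e_{i+1})\ \text{ for odd } i\ne n.$$
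The second condition also holds for $i=n$, because $e_n=\mu$. So the profile that equals $e$ at even players and $\mu$ at odd players is neutral. Hence $s\in N$. ∎

**Lemma 9.** If $G\vDash0\parallel2$, then $L=N$.

*Proof.* We first show that $B(p,r)$ meets $N$ for all $p,r\in N$. By the assumption, some equilibrium $e$ has $e_{-1}=p$ and $e_1=r$. Lemma 7, applied with $a=-1$, gives a neutral profile compatible with $e$ at $0$. Its value at $0$ lies in $B(p,r)\cap N$.

Now fix $s\in L$. The expression $u(p,v,r)-u(p,s,r)$ is affine in $v\in N$ and affine in $(p,r)\in N\times N$. We have just seen that for each $(p,r)$ some $v$ makes it nonnegative. By the minimax theorem for compact convex sets, a single $v\in N$ does so for all $(p,r)$. With $d=s-v$, this means that
$$A(d,r)\le A(p,d)\qquad\text{for all }p,r\in N. \tag{2}$$
Choose a neutral profile $g$ with $g_0=v$. We will show that $g$ stays neutral when $v$ is replaced by $s$.

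*Left side.* By the assumption, some equilibrium $e$ has $e_{-2}=g_{-2}$ and $e_0=s$. Lemma 7 gives a neutral profile $f$ that agrees with $g$ at even players and is compatible with $e$ at $-1$ and at $0$. Both $s$ and $v=f_0$ belong to $B(f_{-1},f_1)$, so
$$A(d,f_1)=A(f_{-1},d). \tag{3}$$
By (2) and (3), strategy $f_{-1}$ *minimizes* $A(\cdot,d)$ on $N$.

On the other hand, $f_{-1}\in B(g_{-2},s)$ by compatibility at $-1$, and
$$u(g_{-2},p,s)=u(g_{-2},p,v)+A(p,d).$$
The first term on the right is constant for $p\in N$, by Lemma 5. So $f_{-1}$ also *maximizes* $A(\cdot,d)$ on $N$. Therefore $A(\cdot,d)$ is constant on $N$, and $N\subseteq B(g_{-2},s)$.

*Right side.* Take an equilibrium $e'$ with $e'_0=s$ and $e'_2=g_2$. Lemma 7 gives a neutral profile $f'$ that agrees with $g$ at even players and is compatible with $e'$ at $0$ and at $1$. As before, $A(d,f'_1)=A(f'_{-1},d)$. By (2), strategy $f'_1$ maximizes $A(d,\cdot)$ on $N$.

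Also $f'_1\in B(s,g_2)$, and
$$u(s,r,g_2)=u(v,r,g_2)-A(d,r).$$
The first term on the right is constant for $r\in N$. So $f'_1$ also minimizes $A(d,\cdot)$ on $N$. Therefore $A(d,\cdot)$ is constant on $N$, and $N\subseteq B(s,g_2)$.

By (3), the two constants coincide, so $A(d,\mu)=A(\mu,d)$. This says that $u(\mu,s,\mu)=u(\mu,v,\mu)$, whence $s\in B(\mu,\mu)$. We have also shown that $\mu$ belongs to both $B(g_{-2},s)$ and $B(s,g_2)$. Thus replacing $g_0$ by $s$ gives a neutral profile, and $s\in N$. ∎

### 4.4 The new axioms

By Homogeneity, it suffices to verify the axioms for $a=0$.

**Lemma 10 (contraction).** If $G\vDash0\parallel n$, where $n>0$ is odd or $n=2$, then $G\vDash0\parallel1$.

*Proof.* Lemmas 8 and 9 give $L=N$. By item 3 of Lemma 5, any two elements of $N$ occur at players $0$ and $1$ of a neutral profile. ∎

**Lemma 11 (propagation).** If $G\vDash0\parallel1$ and $G\vDash0\parallel n$, where $n\ge0$, then $G\vDash0\parallel(n+2)$.

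*Proof.* By Lemma 8, $L=N$. Let $p,r\in L$. Choose a neutral profile $g$ with $g_{n+2}=r$, and then an equilibrium $e$ with $e_0=p$ and $e_n=g_n$.

Since $e_{n+1}\in N$, item 3 of Lemma 5 lets us assume that $g_{n+1}=e_{n+1}$, without changing $g_n$ or $g_{n+2}$. Consider the profile that equals $e$ up to player $n+1$ and equals $g$ from player $n$ on. Any three consecutive strategies in it come from $e$ or from $g$, so it is an equilibrium. It has $p$ at $0$ and $r$ at $n+2$. ∎

We have proved the following.

**Theorem 1 (soundness).** If $\vdash\varphi$, then $G\vDash\varphi$ for every zero-sum cellular game $G$ with finitely many strategies.

## 5 Completeness

We need two families of zero-sum chains. The first serves when adjacent players are interchangeable, and the second when they are not.

### 5.1 Chain $C_k$

In this chain an odd player may bet that her right neighbor's strategy exceeds her left neighbor's by more than $\delta$.

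**Definition 7.** Let $k\ge0$ and $\delta=1/(k+1)$. In chain $C_k$ all players have strategies $0$ and $1$, and
$$A_i(y,z)=\begin{cases}yz&\text{if $i$ is even},\\ y(z-\delta)&\text{if $i$ is odd}.\end{cases}$$

We identify a mixed strategy with the probability that it gives to $1$. An odd player receives $y(z-x-\delta)$, and an even player receives $y(z-x)+\delta x$.

**Theorem 2.** $D(C_k)=\{0,2,\dots,2k\}$.

*Proof.* Suppose that an equilibrium $e$ has $e_i>0$ for some odd $i$. Then $e_{i+1}\ge e_{i-1}+\delta>0$. For player $i+1$ this is optimal only if $e_{i+2}\ge e_i>0$. Repeating the argument shows that the strategies of the even players grow without bound, which is impossible.

It follows that the equilibria are exactly the profiles with
$$e_i=0\quad\text{and}\quad e_{i+1}-e_{i-1}\le\delta\qquad\text{for all odd } i.$$
An odd player has only one equilibrium strategy, so she is interchangeable with everyone. An even player can use any strategy in $[0,1]$, so $0\in D(C_k)$. For $j\ge1$, even players $a$ and $a+2j$ can use $p$ and $r$ together if and only if $r-p\le j\delta$. This holds for all $p$ and $r$ exactly when $j\ge k+1$. ∎

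### 5.2 Chain $H_{n,m}$

Let $n$ and $m$ be even, with $n\ge4$ and $m\ge n+4$. Call an even player *special* if she is congruent to $0$ or $n$ modulo $m$, and *ordinary* otherwise. Distinct special players are at least four apart.

In the next chain, odd players choose vertices of a square and even players choose linear functions on it. Special players have one nonlinear function as well.

**Definition 8.** Let $Q=\{-1,1\}^2$. For $w,q\in Q$, put $\ell_w(q)=w_1q_1+w_2q_2$ and $s(q)=q_1q_2$. In chain $H_{n,m}$:

1. the strategies of an odd player are the points of $Q$;
2. the strategies of an ordinary player are the four functions $\ell_w$;
3. the strategies of a special player are the four functions $\ell_w$ and the function $s$;
4. $A_i(y,z)=y(z)$ for even $i$, and $A_i(y,z)=z(y)$ for odd $i$.

A mixed strategy of an even player acts as the corresponding average of functions on $Q$. An even player receives $y(z)-y(x)$, and an odd player receives $(z-x)(y)$. In particular, a player whose two neighbors use the same strategy is indifferent.

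**Lemma 12.** For every $q\in Q$ and every mixed strategy $\alpha$ of an even player, $q$ maximizes both $\ell_q+\alpha$ and $\ell_q-\alpha$ on $Q$.

*Proof.* Changing $j$ coordinates of $q$ lowers $\ell_q$ by $2j$. It changes each $\ell_w$ and $s$, and hence $\alpha$, by at most $2j$. ∎

**Lemma 13.** Let $b-a\ge4$ be even, and suppose that $a$ and $b$ are not both special. For all mixed strategies $p$ of $a$ and $r$ of $b$, some equilibrium has $p$ at $a$ and $r$ at $b$.

*Proof.* *Case I: $a$ and $b$ are odd.* At least one of $a+1$ and $a+3$ is ordinary; call her $c$. Give $p$ to all odd players to the left of $c$, and $r$ to all odd players to the right of $c$. Choose a function $\ell_w$ that is a best response for $c$, and give it to every even player. All players other than $c$ are indifferent.

In the remaining cases, choose $q\in Q$ that maximizes $r-p$, and give $q$ to every odd player. All even players are then indifferent.

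*Case II: $b$ is ordinary.* Every even player can use $r$. Give $p$ to $a$, give $r$ to the even players on her right, and give $\ell_{-q}=-\ell_q$ to the even players on her left. Player $a+1$ maximizes $r-p$. Player $a-1$ maximizes $p+\ell_q$, by Lemma 12. All other odd players are indifferent.

*Case III: $a$ is ordinary.* Give $r$ to $b$, give $p$ to the even players on her left, and give $\ell_q$ to the even players on her right. Player $b-1$ maximizes $r-p$. Player $b+1$ maximizes $\ell_q-r$, by Lemma 12. All other odd players are indifferent. ∎

**Lemma 14.** No equilibrium has $s$ at two different players.

*Proof.* Suppose that $e$ is an equilibrium with $e_a=e_b=s$ and $a<b$. Players $a-2$ and $a+2$ are ordinary. Let $f$ be the profile in which every even player uses $e_{a-2}$ and every odd player uses $\beta=e_{b+1}$. Everyone is indifferent in $f$, so $f$ is an equilibrium. It agrees with $e$ at $a-2$ and at $b+1$.

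By Lemma 3, for each odd $i$ with $a<i<b$, strategy $\beta$ maximizes the function $h_i=e_{i+1}-e_{i-1}$. These functions add up to $e_b-e_a=0$. Thus, for every $q\in Q$,
$$\sum_i\big(h_i(\beta)-h_i(q)\big)=0,$$
and every term is nonnegative. Hence each $h_i$ is constant on $Q$. In particular, $e_{a+2}-s$ is constant. This is impossible, because $e_{a+2}$ is linear and $q_1q_2$ is not an affine function on $Q$. ∎

**Theorem 3.** An even number $j\ge4$ belongs to $D(H_{n,m})$ if and only if $j$ is congruent to $0$, $n$, or $-n$ modulo $m$.

*Proof.* The listed numbers are the distances between distinct special players. At any other even distance $j\ge4$, all pairs are interchangeable by Lemma 13. The same lemma shows that each special player uses $s$ in some equilibrium. By Lemma 14, two special players are therefore not interchangeable. ∎

### 5.3 Product of chains

Each player of the product takes part in all translates of the given chains at once.

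**Theorem 4.** Let $C^1,\dots,C^h$ be chains, where $h\ge1$, each with at least two equilibria. There is a cellular game $G$ with
$$D(G)=D(C^1)\cup\dots\cup D(C^h).$$
If all the chains are zero-sum, then so is $G$. The same statements hold for pure equilibria and pure spectra.

*Proof.* Let $m$ be a common period. A strategy of $G$ is a tuple $y=(y^j_c)$ with $y^j_c\in S^j_c$, for $1\le j\le h$ and $c\in\mathbb Z_m$. Put
$$u(x,y,z)=\sum_{j,c}u^j_c\big(x^j_{c-1},\,y^j_c,\,z^j_{c+1}\big).$$
If the chains are zero-sum, then so is $G$, with $A(y,z)=\sum_{j,c}A^j_c(y^j_c,z^j_{c+1})$.

Let $e$ be a profile of $G$ and let $0\le t<m$. Define a profile $e^{j,t}$ of $C^j$ by giving player $i$ the marginal of $e_{i-t}$ on coordinate $(j,\,i\bmod m)$. Every marginal of every player of $G$ is used exactly once. The pay-off of player $a$ in $e$ is the sum, over all $j$ and $t$, of the pay-offs of player $a+t$ in $e^{j,t}$. She can change her marginals independently. So $e$ is an equilibrium if and only if all the profiles $e^{j,t}$ are equilibria.

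Moreover, every family of profiles $e^{j,t}$ arises in this way, and each player of $G$ may use any distribution with the required marginals. Every chain has an equilibrium. It follows that distinct players $a$ and $b$ are interchangeable in $G$ if and only if $a+t$ and $b+t$ are interchangeable in $C^j$ for all $j$ and $t$. This proves the equality at positive distances. Both sides contain $0$, since every chain has at least two equilibria.

The argument applies unchanged to pure profiles. ∎

### 5.4 Completeness: final steps

**Theorem 5 (completeness).** If $G\vDash\varphi$ for every zero-sum cellular game $G$ with finitely many strategies, then $\vdash\varphi$.

*Proof.* Assume $\nvdash\varphi$, and extend $\{\neg\varphi\}$ to a maximal consistent set $\Gamma$. Put
$$D=\{n\ge0 \mid 0\parallel n\notin\Gamma\}.$$
Then $a\parallel b\in\Gamma$ if and only if $|a-b|\notin D$. Choose an even number $M\ge4$ that exceeds $|a-b|$ for every atom $a\parallel b$ of $\varphi$.

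It suffices to find a zero-sum cellular game $G$ such that $D(G)$ and $D$ agree below $M$. Such a game satisfies exactly those atoms of $\varphi$ that belong to $\Gamma$. By induction on subformulas, $G\nvDash\varphi$.

*Case I: $0\notin D$.* By Reflexivity, $D$ is empty. Take a game with one strategy and zero pay-offs.

*Case II: $0\in D$ and $1\notin D$.* By Propagation, $n\notin D$ implies $n+2\notin D$. So the elements of $D$ below $M$ are $0,2,\dots,2k$ for some $k$. Apply Theorem 4 to $C_k$, and use Theorem 2.

*Case III: $1\in D$.* By Reflexivity and Contraction, $D$ contains $0$, $2$, and all odd numbers. Put $m=2M+4$ and
$$E=\{n\in D\mid n\text{ is even and }4\le n<M\}\cup\{M\}.$$
Let $G$ be the game that Theorem 4 gives for the chains $H_{n,m}$ with $n\in E$.

Since $m-n\ge M+4$ for all $n\in E$, Theorem 3 shows that an even $j$ with $4\le j\le M+2$ belongs to $D(G)$ exactly when $j\in E$. This settles the even numbers from $4$ to $M-2$. It also shows that $M+2\notin D(G)$.

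By Theorem 3 again, the larger even number $m$ belongs to $D(G)$. Since Propagation is sound, $1\in D(G)$. Since Reflexivity and Contraction are sound, $D(G)$ contains $0$, $2$, and all odd numbers. Hence $D(G)$ and $D$ agree below $M$. ∎

Theorems 1, 2, and 4 also determine the finite spectra of zero-sum cellular games. They are exactly the empty set and the sets $\{0,2,\dots,2k\}$.

## 6 Pure Strategies and Arbitrary Pay-offs

We now show that neither assumption yields a new axiom by itself. For mixed equilibria with arbitrary pay-offs, we need a way to prevent players from randomizing.

**Lemma 15.** Let $T$ be a finite set with an element $o$. Let $*_i$ be a periodic sequence of binary operations on $T$ with $o*_io=o$. There is a chain whose equilibria are exactly the pure profiles over $T$ that satisfy $e_i=e_{i-1}*_ie_{i+1}$ for all $i$.

*Proof.* Add to $T$ a strategy $\omega$ that always pays $0$. Put $u_i(x,o,z)=1$ if $x,z\in\{o,\omega\}$. In all remaining cases, put $u_i(x,y,z)=0$ if $x,z\in T$ and $y=x*_iz$, and $u_i(x,y,z)=-1$ otherwise. The profiles in the statement are equilibria.

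Conversely, consider any equilibrium. Each strategy in a player's support earns at least $0$, because $\omega$ is available. A strategy $y\in T\setminus\{o\}$ never pays more than $0$. So if player $i$ uses such a $y$, then
$$x,z\in T\ \text{ and }\ x*_iz=y\qquad\text{for all $x$ and $z$ in her neighbors' supports.} \tag{4}$$

Suppose that some player uses $\omega$. By (4), both her neighbors use only $o$ and $\omega$. Then $o$ would pay her $1$, a contradiction. Hence nobody uses $\omega$.

If (4) holds, then every element of $T$ other than $y$ pays $-1$. So each player uses either one such $y$ alone or $o$ alone. The profile is therefore pure, and its nonnegative pay-offs force $e_i=e_{i-1}*_ie_{i+1}$. ∎

**Theorem 6.** For cellular games with finitely many strategies, Axioms 1–3 are sound and complete in each of the following settings:

(a) pure equilibria of zero-sum games;

(b) mixed equilibria of games with arbitrary pay-offs.

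*Proof.* Soundness was noted at the start of Section 4. For completeness, define $D$ and $M$ as in the proof of Theorem 5, using Axioms 1–3 only. If $0\notin D$, take a game with one strategy and zero pay-offs.

Otherwise, by Theorem 4, it suffices to find for each $n<M$ a chain of the appropriate kind whose spectrum below $M$ is $\{0,n\}$. For $n=0$, use two strategies and zero pay-offs. For $n\ge1$, put $m=2M+4$.

(a) For $n=2$, take $C_1$ and remove strategy $1$ from the players congruent to $3$ modulo $4$. As in Theorem 2, all odd players choose $0$ in equilibrium. The only further condition on a pure equilibrium is $e_{4j+2}\le e_{4j}$ for all $j$. The pure spectrum is thus $\{0,2\}$.

For $n\ne2$, give all players the strategies $\pm1$, and let $A_i(y,z)=yz$. Give the additional strategy $0$ to the players congruent to $0$ or $n$ modulo $m$. Each player receives $y(z-x)$. For any strategy $p$ of any player and either sign $\sigma$, the profile
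$$\dots,-\sigma,\ \sigma,\ -\sigma,\ \sigma,\ p,\ \sigma,\ \sigma,\ \sigma,\dots$$
is an equilibrium. Hence two distinct players are interchangeable if at least one of them lacks strategy $0$. The only other pairs of distinct players at distance below $M$ are the translates of $(0,n)$ by multiples of $m$.

It remains to exclude a pure equilibrium with $e_0=e_n=0$. If $n=1$, then player $0$ receives $-ye_{-1}$ with $e_{-1}\ne0$, so $0$ is not her best response. If $n\ge3$, let $e_1=\sigma$. This is optimal for player $1$ only if $e_2=\sigma$. In general, $e_{i-1}=e_i=\sigma$ is optimal for player $i$ only if $e_{i+1}=\sigma$. Hence $e_n=\sigma\ne0$, a contradiction.

(b) For $n=2$, use $C_1$.

For $n=1$, apply Lemma 15 with $T=\{0,1\}^2$, $o=(0,0)$, and $x*_iz=(x_2,z_1)$. The equilibria are the profiles $e_i=(w_i,w_{i+1})$ for arbitrary binary sequences $w$. The spectrum is $\{0,1\}$.

For $n\ge3$, we use linear interpolation, as in Shamir's secret sharing [9]. Let $T$ be a finite field with at least $m$ elements, and let $o=0$. Choose an $m$-periodic sequence $t_i\in T$ in which $t_0,\dots,t_{m-1}$ are distinct except that $t_0=t_n$. Any three consecutive terms are distinct. Let $x*_iz$ be the value at $t_i$ of the affine function that takes $t_{i-1}$ to $x$ and $t_{i+1}$ to $z$.

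Lemma 15 gives a chain whose equilibria are the profiles $e_i=\alpha+\beta t_i$ with $\alpha,\beta\in T$. Players $a$ and $b$ are interchangeable exactly when $t_a\ne t_b$. The spectrum below $M$ is therefore $\{0,n\}$. ∎

## 7 Conclusion

For cellular games with finitely many strategies, the propositional content of Nash's interchangeability theorem consists of two axioms, Contraction and Propagation. They require both zero-sum pay-offs and mixed strategies.

When adjacent players are not interchangeable, we have realized every finite initial pattern of the spectrum that the axioms allow. We have not determined which infinite sets occur as whole spectra. It would also be interesting to find the corresponding axioms for sets of players, and for zero-sum games on the plane, where the monotone sequence of Lemma 2 would have to be replaced by a flow across closed curves.
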